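# The Critical Gain of Oja's Algorithm for Graph Clustering and Markov Spectral Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given independent samples of the edges of a weighted graph, Oja's algorithm estimates an eigenvector for the second eigenvalue $\lambda$ of the random walk. This paper determines its accuracy when the gain $a$ is constant. The answer depends on $K=\sum_{\lambda_j<\lambda}(\lambda-\lambda_j)^{-1}$, a variant of Kemeny's constant.

Consider large graphs with nearly constant return probabilities, such as vertex-transitive graphs. Suppose that the eigenspace of $\lambda$ has bounded dimension and is evenly spread, that the gap $\Delta$ below $\lambda$ is at least of order $1-\lambda$, and that $K\Delta\to\infty$. Let $aK/2\to\theta\in(0,\infty)$. Then, from every initial condition, the squared cosine between the eigenspace and a randomly chosen late iterate tends to $\max(1-\theta,0)$. The algorithm therefore has a sharp phase transition at the gain $2/K$.

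If the slowest modes also contribute negligibly to $K$, the signs of the iterate are asymptotically correct, away from the zeros of the eigenvector, for every $\theta<1$. For vertex-transitive graphs in the class, a necessary and sufficient sample size for consistency with constant gain is obtained. A finite-sample guarantee is proved for all finite irreducible reversible chains.

*AMS Subject Classification:* 62L20, 05C85, 60J10, 68W20, 60K35, 82B44

*Key words:* Oja's algorithm, stochastic approximation, spectral clustering, Kemeny's constant, phase transition, directed polymers.

## 1 Introduction

Spectral methods divide a network according to the signs of an eigenvector. When the network is seen one edge at a time, this eigenvector can be estimated by stochastic approximation. Borkar and Meyn [5] adapted Oja's algorithm [19] to the task, and proved convergence for a vanishing gain with injected noise. In their experiments the noise was unnecessary, and independent *split sampling* of the edges was the faster of two sampling schemes. They gave no rates.

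Let $P$ be the transition matrix of the random walk on $N$ nodes. Write $\lambda$ for its second largest eigenvalue, and $\Delta$ for the distance to the next distinct one. Finite-sample bounds for Oja's algorithm with general matrix data are expressed through $\Delta$ and a variance parameter [11–13]. See [18] for sampled edges and [14] for Markovian data. For split sampling on a regular graph the variance parameter is of order $N$, so these bounds call for at least $N/\Delta^2$ samples. Bounds involving the whole spectrum are available for sub-Gaussian data [16]. Exact limits and phase transitions have been found for a single spike in isotropic Gaussian noise [4,9,20].

This paper obtains an exact limit for a broad class of graphs, including sparse graphs whose gap vanishes. The governing quantity is

$$K=\sum_{j:\lambda_j<\lambda}\frac1{\lambda-\lambda_j}. \tag{1}$$

Under the assumptions (A1)–(A3) below, split sampling with constant gain $a$ gives

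$$\cos^2(\text{iterate},\ \text{eigenspace})\approx\max(1-aK/2,\,0). \tag{2}$$

Linearization suggests the error $aK/2$ as $a\to0$. The content of (2) is that this expression stays exact until the error reaches one. On a torus of dimension $d\ge3$ and side $m$, the critical gain is of order $1/N$ although $\Delta\to0$. Consistency with constant gain is then possible precisely when the sample size is much larger than $m^{d+2}$, whereas $N/\Delta^2$ is of order $m^{d+4}$.

Without its normalization and centering, the recursion is a linear particle system of the type studied in [10] and [17, Ch. IX]. Equivalently, it is a directed polymer in a random environment [7,8]. It is classical that second moments of such systems diverge at a threshold given by a Green's function. The expansion in Section 2.3 is a form of the chaos expansion used for polymers in [6], and the right side of (2) has the form of the condensate fraction in the spherical model [3].

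Divergence of a second moment does not by itself determine the typical behavior of a normalized vector. The main work here is to show that it does, for signed iterates on finite graphs, from any initial condition and over arbitrarily long horizons.

Section 2 contains the algorithm and the proof of (2). The sign structure of the iterates is treated in Section 3, and sample size in Section 4. Section 5 gives examples, and Section 6 lists what remains open.

## 2 Stochastic Approximation & the Critical Gain

Let $w$ be the symmetric weight matrix of a connected graph, scaled so that $\sum_{i,j}w_{ij}=1$. Put $\pi(i)=\sum_jw_{ij}$ and $P(i,j)=w_{ij}/\pi(i)$. Every finite irreducible reversible chain arises in this way.

Inner products and norms are those of $L^2(\pi)$, and $\|\cdot\|_p$ is the $L^p(\pi)$ norm. Write $\delta_i=\mathbf 1_{\{i\}}/\pi(i)$ and $(f\otimes g)h=\langle g,h\rangle f$. Let $H$ be the space of functions with mean zero. Operators on $H$ are extended by zero on the constants, and their kernels are $A(i,j)=\langle\delta_i,A\delta_j\rangle$.

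On $H$ define $L=\lambda I-P$ and $D_t=e^{-tL}$. Let $\Pi$ be the projection onto the null space of $L$, which is the eigenspace to be estimated, and let $L^+$ be the pseudo-inverse. We assume $L\neq0$ and list its positive eigenvalues as $\Delta=\gamma_1\le\gamma_2\le\cdots$. Then $K=\operatorname{trace}L^+$. Define also

$$K_{\max}=\max_iL^+(i,i),\qquad \nu=\max_i\Pi(i,i),\qquad \nu_-=\min_i\Pi(i,i).$$

Averaging over $\pi$ shows that $K\le K_{\max}$ and $\operatorname{rank}\Pi\le\nu$.

Split sampling supplies i.i.d. pairs $(I_n,J_n)$ with law $w$. For a gain $a\in(0,1)$ and a non-zero $G(0)\in H$, the algorithm is

$$\widetilde G(n+1)=G(n)+a\big[(\delta_{I_n}-1)\otimes\delta_{J_n}\big]G(n),\qquad G(n+1)=\frac{\widetilde G(n+1)}{\|\widetilde G(n+1)\|}. \tag{3}$$

The random operator in brackets has mean $P$ on $H$, and each step is invertible. This is the second-eigenvector recursion of [5, eq. (19)], taken with constant gain, exact centering, and the explicit normalization of [19]. No noise is injected.

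The output $\widehat G_n$ is the iterate at an independent index, uniform on $\{n+1,\dots,2n\}$. Accuracy is measured by the squared cosine

$$\mathcal O(G)=\|\Pi G\|^2/\|G\|^2 .$$

Limits refer to a sequence of graphs, whose index is suppressed. The assumptions are:

**(A1)** $\nu$ and $1/\nu_-$ are bounded, and $1-\lambda=O(\Delta)$.

**(A2)** $K\Delta\to\infty$.

**(A3)** $\displaystyle \pi_{\min}\int_0^\infty\Big[\max_i(D_{2t}-\Pi)(i,i)-\min_i(D_{2t}-\Pi)(i,i)\Big]dt\to0 .$

Assumption (A2) says that no single term dominates (1). For a vertex-transitive graph (A3) holds trivially, and $\nu=\nu_-$ is the multiplicity of $\lambda$.

Since $N\ge K\Delta$, we have $\pi_{\min}\to0$. Since $\|L\|\le2$, we have $L^+(i,i)\ge(1/\pi(i)-1-\nu)/2$. Together with (A3), this gives $K_{\max}/K\to1$ and $1/K=O(\pi_{\min})$.

**Theorem 2.1** *Suppose that (A1)–(A3) hold, that $a=O(\pi_{\min})$, and that*

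$$\tfrac12aK\to\theta\in(0,\infty],\qquad \frac{n\Delta}{K\log(K\Delta)}\to\infty .$$

*Then the following hold for any choice of non-zero initial conditions in $H$:*

(i) Below the critical gain: *If $\theta<1$, then $\mathcal O(\widehat G_n)\to1-\theta$ in probability.*

(ii) At and above the critical gain: *If $\theta\ge1$, then $\mathcal O(\widehat G_n)\to0$ in probability.*

The condition $a=O(\pi_{\min})$ is automatic when $\theta<\infty$. The proof occupies the rest of this section. The letters $c,C$ denote positive constants that do not depend on the index of the graph.

### 2.1 Energy balance

Let the edges arrive at the times of a Poisson process of rate $1/a$. Let $B_s$ be $e^{-\lambda s}$ times the ordered product of the factors $I+a(\delta_{I_n}-1)\otimes\delta_{J_n}$ that arrive by time $s$, and put $x_s=B_sx_0$.

Throughout, $S=an$, and $\sigma$ is independent and uniform on $[S,2S]$. The number of arrivals by time $\sigma$ takes each value with probability at most $1/n$. It lies outside $\{n+1,\dots,2n\}$ with probability $O(n^{-1/2})$. Hence the laws of $\widehat G_n$ and $x_\sigma/\|x_\sigma\|$ differ by $O(n^{-1/2})$ in total variation, and it suffices to study $x_\sigma$.

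Define the martingales $M_{ij}(s)=a\cdot\#\{\text{arrivals of }(i,j)\text{ by time }s\}-w_{ij}s$. An $H$-valued process $z$ is said to be *driven by* $z'$ if

$$z_s=D_sz_0+\sum_{i,j}\int_0^s(D_{s-t}\delta_i)\,z'_{t-}(j)\,dM_{ij}(t). \tag{4}$$

The process $x$ is driven by itself. In particular $\mathsf Ex_s=D_sx_0$, and $\Pi x_s$ is a martingale. Put

$$h(t)=\max_iD_{2t}(i,i),\qquad \Theta(s)=a\int_0^sh(t)\,dt .$$

The function $h$ is non-increasing, and

$$\tfrac12aK(1-e^{-2\Delta s})\le\Theta(s)\le\tfrac12aK_{\max}+a\nu s. \tag{5}$$

The isometry for stochastic integrals gives

$$\mathsf E\|z_s\|^2\le\mathsf E\|D_sz_0\|^2+a\int_0^sh(s-t)\,\mathsf E\|z'_t\|^2dt. \tag{6}$$

Finally, if $A$ is a function of $L$, the drift of $\langle x_s,Ax_s\rangle$ is

$$-2\langle x_s,LAx_s\rangle+a\sum_{i,j}w_{ij}A(i,i)\,x_s(j)^2. \tag{7}$$

The first lemma holds for every graph. Write

$$r(s)=\mathsf E\|x_s\|^2,\qquad r_0(s)=\mathsf E\|\Pi x_s\|^2,\qquad u(s)=\mathsf E\langle x_s,L^+x_s\rangle .$$

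**Lemma 2.2** *Suppose that $\bar\theta:=aK_{\max}/2\le\theta_1<1$. Then*

$$(1-\bar\theta)\int_0^sr\le\tfrac12u(0)+\int_0^sr_0, \tag{8}$$

$$r_0(s)\le\Big[r_0(0)+\frac{a\nu\,u(0)}{2(1-\bar\theta)}\Big]e^{a\nu s/(1-\bar\theta)}, \tag{9}$$

$$u(s)\le e^{-2(1-\bar\theta)\Delta s}u(0)+\frac{r_0(s)}{(1-\bar\theta)\Delta}. \tag{10}$$

*If $x_0$ is deterministic, $\|\Pi x_0\|=1$, and $u(0)\le s\le1/(a\nu)$ with $s>0$, then, with $C$ depending only on $\theta_1$,*

$$\frac1s\int_0^s\mathsf E\,\mathcal O(x_t)\,dt\ge1-\bar\theta-C\Big(\frac{u(0)}s+a\nu s\Big). \tag{11}$$

**Proof** Taking $A=\Pi$ and $A=L^+$ in (7) gives

$$r_0'\le a\nu r,\qquad u'\le2r_0-2(1-\bar\theta)r .$$

Integrating the second inequality gives (8). Substituting (8) in the first gives (9), by Gronwall's lemma. The bound (10) follows because $r\ge\Delta u$ and $r_0$ is non-decreasing.

For (11), let $\tau$ be uniform on $[0,s]$. The martingale property and the Cauchy–Schwarz inequality give

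$$1\le(\mathsf E\|\Pi x_\tau\|)^2\le\mathsf E\,\mathcal O(x_\tau)\cdot\mathsf E\|x_\tau\|^2 .$$

By (8) and (9), $(1-\bar\theta)\mathsf E\|x_\tau\|^2\le1+C(u(0)/s+a\nu s)$. ∎

### 2.2 Lower bound on the accuracy

The next lemma shows that the sampling noise moves the iterate out of any unfavorable position.

**Lemma 2.3** *In the setting of Theorem 2.1(i), let $S_1=\log(K\Delta)/(2(1-\bar\theta)\Delta)$. For all sufficiently large graphs and every $x_0\ne0$,*

$$\mathsf P\big\{\langle x_{S_1},L^+x_{S_1}\rangle\le C\Delta^{-1}\|\Pi x_{S_1}\|^2\big\}\ge c .$$

**Proof** Put $V(x)=\|\Pi x\|^2+a\langle x,L^+x\rangle$, and scale so that $V(x_0)=1$. Here $a$ is of order $1/K$, so $aS_1\to0$. By (7)–(10) there is a constant $C_0\ge1$ such that

$$r_0(S_1)\le C_0,\qquad a\int_0^{S_1}r\le C_0,\qquad u(S_1)\le C_0/\Delta,\qquad \mathsf EV(x_T)\le C_0, \tag{12}$$

the last bound holding for every stopping time $T\le S_1$.

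Let $\eta^2=\min(\nu_-/32,1/4)$ and $R=32C_0^2$. Let $T$ be the first time at which $\|\Pi x_s\|\ge\eta$ or $V(x_s)\ge R$, capped at $S_1$. We claim that $p:=\mathsf P\{\|\Pi x_T\|\ge\eta\}$ is bounded below.

We may suppose that $p\le1/(32C_0)$. Then $\|\Pi x_0\|<\eta$, so $a\,u(0)\ge3/4$, and hence $a\int_0^{S_1}\|D_sx_0\|^2ds\ge1/4$ for large graphs. Also $\mathsf P\{T<S_1\}\le p+C_0/R\le1/(16C_0)$. Since $\mathsf Ex_s=D_sx_0$, for $s<S_1$ we have

$$\|D_sx_0\|\le\big(\mathsf E[\|x_s\|^2\mathbf 1\{s<T\}]\big)^{1/2}+\big(r(s)/(16C_0)\big)^{1/2}.$$

The triangle inequality in $L^2(a\,ds)$ gives $a\,\mathsf E\int_0^T\|x_s\|^2ds\ge1/16$. By (7) with $A=\Pi$,

$$\mathsf E\|\Pi x_T\|^2\ge\nu_-/16 .$$

On the other hand $\|x\|^2\le2V(x)/a$. Any jump of $\Pi x$ up to time $T$ therefore has squared norm at most $2\nu Ra/\pi_{\min}\le C$. Hence $\mathsf E\|\Pi x_T\|^2\le\eta^2+Cp$, which proves the claim.

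It follows that $\mathsf E\|\Pi x_{S_1}\|\ge p\eta\ge c$. By (12) and the Paley–Zygmund inequality, $\|\Pi x_{S_1}\|\ge c$ with probability at least $c$. Markov's inequality applied to $u(S_1)$ completes the proof. ∎

Choose $S_2$ with $S_2/S_1\to\infty$, $aS_2\to0$ and $S_2/S\to0$. Consider the first positive multiple of $S_1$ at which the inequality of Lemma 2.3 holds. From any initial state its mean is at most $S_1/c=o(S_2)$. Apply (11) from that time, with $s=S_2$. This shows that the average of $\mathsf E\,\mathcal O(x_t)$ over $[0,S_2]$ is at least $1-\theta-o(1)$, uniformly in $x_0$. Covering $[S,2S]$ by intervals of length $S_2$, we obtain for $\theta<1$

$$\mathsf E\,\mathcal O(x_\sigma)\ge1-\theta-o(1). \tag{13}$$

### 2.3 Upper bound on the accuracy

We now bound $\|x_s\|$ from below by testing it against a vector built from the same edges. Only second moments of $x$ are needed. In this subsection (A1)–(A3) hold and $a=O(\pi_{\min})$.

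Call a sequence of times $t_0$ *admissible at level $\theta_0\in(0,1)$* if

$$\Theta(t_0)\to\theta_0,\qquad at_0\to0,\qquad(1-\lambda)t_0=O(1).$$

Given a unit vector $v$ in the range of $\Pi$, let $y^0\equiv v$. For $p\ge1$ let $y^p$ start at zero and be driven by $y^{p-1}$. Define $b_0\equiv1$ and $b_p(s)=a\int_0^sh(s-t)b_{p-1}(t)\,dt$. Thus $b_p(s)$ is the integral of $a^ph(t_1)\cdots h(t_p)$ over $t_1+\dots+t_p\le s$, and

$$\Theta(s/p)^p\le b_p(s)\le\Theta(s)^p. \tag{14}$$

**Lemma 2.4** *Let $t_0$ be admissible, and fix integers $\ell,R\geq 1$. Put $y=\sum_{p=0}^\ell y^p$ and $b=\sum_{p=0}^\ell b_p$. Uniformly in $v$, in $\|x_0\|\le1$ and in $s\le Rt_0$,*

$$\mathsf E\|\Pi x_s-\Pi x_0\|^2+\mathsf E\big|\langle x_s,y_s\rangle-b(s)\langle x_0,v\rangle\big|+\mathsf E\big|\|y_s\|^2-b(s)\big|\to0 .$$

**Proof** We use two standard inequalities. For predictable $\phi_{ij}$, let $\mathcal M=\sum_{i,j}\int_0^s\phi_{ij}\,dM_{ij}$ and $\langle\mathcal M\rangle=a\int_0^s\sum_{i,j}w_{ij}\phi_{ij}^2\,dt$. Then

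$$\mathsf E|\mathcal M|\le3\,\mathsf E\langle\mathcal M\rangle^{1/2},\qquad \mathsf E\mathcal M^4\le C\,\mathsf E\langle\mathcal M\rangle^2+Ca^3\,\mathsf E\int_0^s\sum_{i,j}w_{ij}\phi_{ij}^4\,dt. \tag{15}$$

The first is Lenglart's inequality [15], and the second is Kunita's [2, Thm. 4.4.23]. All times below are at most $Rt_0$, so $\Theta\le C$ by concavity.

*Moments.* By (6), $\mathsf E\|x_s\|^2\le\|x_0\|^2/(1-\Theta(t_0))$ for $s\le t_0$. Applying this on $R$ successive intervals gives $\mathsf E\|x_s\|^2\le C$.

We have $\|D_t(i,\cdot)\|^2\le h(t)$ and $a|D_t(i,j)|\le ah(0)\le a/\pi_{\min}\le C$. Apply the second inequality in (15) to a coordinate of (4). This gives

$$\sup_{s,i}\mathsf E\,y^p_s(i)^4\le C\sup_{s,i}\mathsf E\,y^{p-1}_s(i)^4 .$$

Since $v(i)^2\le\nu$, it follows that $\mathsf E\|y^p_s\|_4^4\le C$ for $p\le\ell$.

*Smoothing.* The identity $D_t=e^{(1-\lambda)t}(e^{-t(I-P)}-1\otimes1)$ shows that $\|D_t(i,\cdot)\|_1\le C$. Using $\|g\|_{4/3}^2\le\|g\|_1\|g\|$ and $\|g\|_4^2\le\|g\|_\infty\|g\|$, we get

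$$\|D_tf\|_\infty^2\le Ch(t)^{1/2}\|f\|_4^2,\qquad \|D_tf\|_4^2\le h(t)^{1/2}\|f\|^2. \tag{16}$$

These bounds are useful because

$$a\int_0^sh(t)^{1/2}dt\le(as\,\Theta(s))^{1/2}\to0. \tag{17}$$

*A recursion for inner products.* Let $(z,z')$ be $(x,x)$, or $(y^q,y^{q-1})$ with $1\le q\le\ell$. We show that for $1\le p\le\ell$,

$$\mathsf E\Big|\langle z_s,y^p_s\rangle-a\int_0^sh(s-t)\langle z'_t,y^{p-1}_t\rangle dt\Big|\to0. \tag{18}$$

For $t\le s$ the processes $Z_t=D_{s-t}z_t$ and $Y_t=D_{s-t}y^p_t$ are martingales, and $Y_0=0$. Doob's inequality bounds $\mathsf E\sup_t\|Z_t\|^2$ and $\mathsf E\sup_t\|Y_t\|_4^4$ by a constant. Integration by parts gives

$$\langle z_s,y^p_s\rangle=\int_0^s\langle Y_{t-},dZ_t\rangle+\int_0^s\langle Z_{t-},dY_t\rangle+\sum_{t\le s}\langle Z_t-Z_{t-},Y_t-Y_{t-}\rangle .$$

By (16), the predictable variations of the first two terms satisfy

$$a\int_0^s\sum_{i,j}w_{ij}(D_{s-t}Y_t)(i)^2z'_t(j)^2dt\le C\sup_t\|Y_t\|_4^2\cdot a\int_0^sh(s-t)^{1/2}\|z'_t\|^2dt,$$

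$$a\int_0^s\sum_{i,j}w_{ij}(D_{s-t}Z_t)(i)^2y^{p-1}_t(j)^2dt\le\sup_t\|Z_t\|^2\cdot a\int_0^sh(s-t)^{1/2}\|y^{p-1}_t\|_4^2dt .$$

Both terms therefore vanish in $L^1$, by (15), the Cauchy–Schwarz inequality and (17).

In the third term, an arrival of $(i,j)$ at time $t$ contributes $a^2D_{2(s-t)}(i,i)\,z'_{t-}(j)\,y^{p-1}_{t-}(j)$. The compensator of this sum differs in $L^1$ from the integral in (18) by at most

$$Ca\int_0^s\big[h(t)-\min_iD_{2t}(i,i)\big]dt .$$

This tends to zero by (A3) and $a\nu s\to0$.

It remains to bound the compensated sum. Split it according to whether $|y^{p-1}_{t-}(j)|\le\rho$. The first part has variance at most $Ca^3\rho^2\int_0^sh^2\le Ca\rho^2$. The second has $L^1$ norm at most

$$\frac{2a}\rho\int_0^sh(s-t)\big(\mathsf E\|z'_t\|^2\,\mathsf E\|y^{p-1}_t\|_4^4\big)^{1/2}dt\le\frac C\rho .$$

Taking $\rho=a^{-1/4}$ proves (18).

*Induction.* For each $z$ above, $\mathsf E\|\Pi z_s-\Pi z_0\|^2\le Ca\nu s\to0$. This handles the first term in the lemma, and identifies the inner products with $y^0=v$. Induction on $p$ in (18) now gives

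$$\langle x_s,y^p_s\rangle=b_p(s)\langle x_0,v\rangle+o(1),\qquad\langle y^q_s,y^p_s\rangle=b_p(s)\mathbf 1\{q=p\}+o(1)\quad(q\ge p),$$

with errors vanishing uniformly in $L^1$. Summation completes the proof.  ∎

**Lemma 2.5** *If $t_0$ is admissible at level $\theta_0$ and $S/t_0\to\infty$, then for any initial conditions and any $\varepsilon>0$,*

$$\mathsf P\{\mathcal O(x_\sigma)>1-\theta_0+\varepsilon\}\to0 .$$

**Proof** Call $x$ *accurate* if $\mathcal O(x)>1-\theta_0+\varepsilon$. Choose $\ell$ so that $(\sum_{p\le\ell}\theta_0^p)^{-1}<1-\theta_0+\varepsilon/2$, and fix an integer $R$.

Start from an accurate unit vector $x_0$, and take $v=\Pi x_0/\|\Pi x_0\|$. For $\ell t_0\le s\le R\ell t_0$, Lemma 2.4 gives, in probability,

$$\|x_s\|^2\ge\frac{\langle x_s,y_s\rangle^2}{\|y_s\|^2}=b(s)\|\Pi x_0\|^2+o(1),\qquad\|\Pi x_s\|=\|\Pi x_0\|+o(1).$$

By (14), the probability that $x_s$ is accurate tends to zero, uniformly in such $x_0$ and $s$.

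For $0\le j<R$ let $A_j$ be the event that $x_{\sigma+j\ell t_0}$ is accurate. By the Markov property, $\mathsf P(A_j\cap A_{j'})\to0$ for $j\ne j'$. Hence $\sum_j\mathsf P(A_j)\le1+o(1)$. Since $t_0=o(S)$, each $\mathsf P(A_j)$ equals $\mathsf P(A_0)+o(1)$. Thus $\limsup\mathsf P(A_0)\le1/R$, and $R$ is arbitrary. ∎

**Proof of Theorem 2.1** Fix $0<\theta_0<\min(\theta,1)$ and define $t_0$ by $\Theta(t_0)=\theta_0$. By (5), $\Delta t_0\le C/(aK)$. Therefore $t_0=O(1/\Delta)$ and $at_0=O(1/(K\Delta))$, so $t_0$ is admissible.

Since $\Delta S\to\infty$, Lemma 2.5 applies. Letting $\theta_0$ increase, we obtain

$$\mathcal O(x_\sigma)\le\max(1-\theta,0)+o(1)\quad\text{in probability}. \tag{19}$$

This proves (ii), and together with (13) it proves (i). ∎

For later use, note that the only condition on $n$ needed for (19) is $\Delta S\to\infty$.

## 3 Spectral Graph Clustering

A cut is determined by the signs of the iterate, and these are what the error criterion of [5] measures. Additive Gaussian noise as large as that in Theorem 2.1(i) would corrupt a positive fraction of the signs. The noise in (3) acts differently: to leading order it multiplies each entry by a positive random number.

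This requires that the slowest modes contribute negligibly to $K$:

**(A4)** $(1-\lambda)\sum_j\gamma_j^{-2}=o(K)$.

**Theorem 3.1** *Suppose that (A4) holds, in addition to the assumptions of Theorem 2.1(i). Let $\hat v=\Pi\widehat G_n/\|\Pi\widehat G_n\|$ be the nearest unit eigenvector. For every $\varepsilon>0$,*

$$\pi\big\{i:\ |\hat v(i)|\ge\varepsilon,\ \operatorname{sign}\widehat G_n(i)\ne\operatorname{sign}\hat v(i)\big\}\to0\quad\text{in probability}.$$

By a diagonal argument the conclusion persists if $aK/2$ increases to one sufficiently slowly. The output is then asymptotically orthogonal to the eigenspace, and its signs are still correct.

**Proof** Put $t_0=\omega K^{-1}\sum_j\gamma_j^{-2}$, so that $t_0\le\omega/\Delta$. Let $\omega\to\infty$ so slowly that $(1-\lambda)t_0$, $at_0$ and $t_0/S$ all vanish. We have

$$\Theta(t_0)\ge\frac a2\sum_j\frac{1-e^{-2\gamma_jt_0}}{\gamma_j}\ge\frac{aK}2\Big(1-\frac1{2\omega}\Big).$$

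Fix $\ell$ and put $s=\ell t_0$. By (5), both $\Theta(t_0)$ and $\Theta(s)$ tend to $\theta$. Hence $t_0$ is admissible and $b_p(s)\to\theta^p$ for $p\le\ell$.

Move the time origin to $\sigma$, and scale so that $v:=\Pi x_0$ has norm one. Since $s=o(S)$, it suffices to prove the result for $x_s$. Theorem 2.1 applies at both times $0$ and $s$. With Lemma 2.4 it gives, in probability,

$$\|\Pi x_s-v\|\to0,\qquad\|x_s-y_s\|^2\to\frac1{1-\theta}-\sum_{p=0}^\ell\theta^p=\frac{\theta^{\ell+1}}{1-\theta}. \tag{20}$$

*Removal of the centering.* Let $\mathbf Z_t$ be $e^{-t}$ times the ordered product of the uncentered factors $I+a\delta_{I_n}\otimes\delta_{J_n}$ up to time $t$. It has non-negative entries and mean $e^{-t(I-P)}$.

Put $\tilde x_t=e^{(1-\lambda)t}\mathbf Z_tv$. Its projection onto $H$ is driven by $\tilde x$, and its mean satisfies

$$\mathsf E\,\pi(\tilde x_t)^2=a\int_0^te^{2(1-\lambda)(t-t')}\,\mathsf E\|\tilde x_{t'}\|^2dt' .$$

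Let $e_p=\sup_{t\le s}\mathsf E\|\tilde x_t-\sum_{q=0}^py^q_t\|^2$ for $p\ge-1$. By (6) and $as\to0$,

$$e_{-1}\le1+(\theta+o(1))e_{-1},\qquad e_p\le\Theta(s)e_{p-1}+o(1).$$

Hence $e_\ell\le\theta^{\ell+1}/(1-\theta)+o(1)$.

*A positive multiplier.* Let $\zeta=\mathbf Z_s1$, and let $X$ be the stationary continuous-time chain with generator $P-I$. Non-negativity of $\mathbf Z_s$ gives

$$\mathsf E\|\mathbf Z_sv-\zeta v\|_1\le\mathsf E|v(X_s)-v(X_0)|\le\sqrt{2(1-\lambda)s}\to0 .$$

Combining the last two steps with (20), we obtain, in probability,

$$\|x_s-\zeta v\|_1\le2\big(\theta^{\ell+1}/(1-\theta)\big)^{1/2}+o(1). \tag{21}$$

*The multiplier is rarely small.* Since $w$ is symmetric, $\mathbf Z_s$ and its adjoint have the same law. So $\zeta(i)$ has the law of $\pi(f_s)$, where $f_t=\mathbf Z_tf_0$ and $f_0=\delta_i$.

Let $f_0$ be any probability density. Then $\pi(f_t)$ is a martingale with no downward jumps, and its variance at time $s$ is $a\int_0^s\mathsf E\|f_t\|^2dt$. The diagonal of the kernel of $e^{-2t(I-P)}$ is at most $1+h(t)$. As in (6),

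$$\mathsf E\|f_t\|^2\le1+h(t)+a\int_0^t\big(1+h(t-t')\big)\mathsf E\|f_{t'}\|^2dt' .$$

Integration gives $\mathsf E\,\pi(f_s)^2\le(1-\Theta(s)-as)^{-1}\le2/(1-\theta)$ for large graphs.

Let $p$ be the probability that $\pi(f_t)>1/2$ throughout $[0,s]$. Optional stopping gives $1\le\frac12+\sqrt{2p/(1-\theta)}$, so $p\ge(1-\theta)/8$. Restarting at each halving,

$$\mathsf P\{\zeta(i)\le2^{-j}\}\le\big(1-(1-\theta)/8\big)^j. \tag{22}$$

The signs of $x_s$ and $v$ agree wherever $|v|\ge\varepsilon/2$, $\zeta>2^{-j}$ and $|x_s-\zeta v|<\varepsilon2^{-j-1}$. In (21) and (22), first take the limit along the graphs, then let $\ell\to\infty$, and then let $j\to\infty$. Finally $\|\Pi x_s-v\|_\infty\le\sqrt\nu\,\|\Pi x_s-v\|\to0$, so $v$ may be replaced by the nearest unit eigenvector. ∎

## 4 Sample Size for Markov Spectral Decomposition

In this section $G(0)$ is a standard Gaussian vector in $H$. The first result needs none of (A1)–(A4).

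**Theorem 4.1** *For any finite irreducible reversible chain with $L\neq0$, and any gain $a\in(0,1)$ with $aK_{\max}/2\le\theta_1<1$,*

$$\mathsf E\,\mathcal O(\widehat G_n)\ge1-\frac{aK_{\max}}2-C\Big[\nu a^2n+\Big(\frac{\nu+\log(K\Delta)}{an\Delta}\Big)^{1/4}+\frac1{\sqrt n}\Big],$$

*where $C$ depends only on $\theta_1$.*

**Proof** Let $\varepsilon$ be the middle term in the brackets. We may assume that $a\nu S\le1$ and $\varepsilon^4\le1-\theta_1$, since otherwise the bound is trivial.

Here $r_0(0)\le\nu$ and $u(0)=K$. By (9), $r_0(S)\le C\nu$. By (10),

$$u(S)\le C\nu/\Delta\le C\varepsilon^4S. \tag{23}$$

Thus $\langle x_S,L^+x_S\rangle\le\varepsilon^3S$, except with probability $C\varepsilon$.

Fix a unit vector $v$ in the range of $\Pi$. The variable $\langle v,B_Sv\rangle$ has mean one, and by (9) its variance is at most $Ca\nu S$. Given $B_S$, the variable $\langle v,x_S\rangle$ is Gaussian with standard deviation at least $|\langle v,B_Sv\rangle|$. Hence $\|\Pi x_S\|\ge\varepsilon$, except with probability $Ca\nu S+2\varepsilon$.

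On the remaining event, $\langle x_S,L^+x_S\rangle\le\varepsilon S\|\Pi x_S\|^2$. Apply (11) on $[S,2S]$. ∎

Suppose that $\nu$ is bounded, and take $an=\omega\Delta^{-1}\log(eK\Delta)$ with $\omega\to\infty$ slowly. Theorem 4.1 then gives consistency whenever

$$n\gg K_{\max}\Delta^{-1}\log(eK\Delta).$$

One always has $K_{\max}\le1/(\pi_{\min}\Delta)$. By the spectral formula for hitting times [1], $K_{\max}$ is also at most $1+(1-\lambda)/\Delta$ times the maximal hitting time of the chain.

On vertex-transitive graphs the sample size can be characterized with no logarithmic loss. Define

$$t_*=\max_j\frac{\log(1+j)}{\gamma_j},$$

which plays the role of an $L^2$ mixing time for $L$. Note that $(\log2)/\Delta\le t_*\le K$.

**Theorem 4.2** *Consider vertex-transitive graphs satisfying (A1) and (A2), and let $n\to\infty$. The following are equivalent:*

(i) Consistency: *There are constant gains $a=O(1/N)$ for which $\mathcal O(\widehat G_n)\to1$ in probability.*

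(ii) Sample size: $n/(Kt_*)\to\infty$.

**Proof** Assume (ii). Take $S=an=\omega t_*$, where $\omega\to\infty$ so slowly that $aK\to0$ and $aS\to0$. By (9), $r_0\le C$ on $[0,S]$.

Write $r_1=r-r_0$ and $g(t)=\sum_je^{-2\gamma_jt}$. By transitivity, (4) gives the exact renewal equation

$$r_1=g+a\,g*(r_1+r_0).$$

Let $\psi(t)=\sum_je^{-\gamma_jt/2}$, so that $g\le\psi$. Consider the convolution of $e^{-2\gamma_it}$ with $e^{-\gamma_jt/2}$. It is at most $e^{-\gamma_jt/2}/\gamma_i$ if $\gamma_i\ge\gamma_j/2$, and at most $4e^{-\gamma_it/2}/\gamma_j$ otherwise. Hence $g*\psi\le5K\psi$.

Once $5aK\le1/2$, iteration of the renewal equation gives $r_1\le2\psi+C$. For $S\ge4t_*$ we have $\psi(S)\le\sum_j(1+j)^{-2}\le1$. Thus $u(S)\le r_1(S)/\Delta\le C/\Delta$.

The logarithm in Theorem 4.1 was used only to obtain this bound in (23). The rest of that proof applies with $\varepsilon=(\Delta S)^{-1/4}\to0$, and gives (i).

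Conversely, suppose that (i) holds and that $n=O(Kt_*)$ along a subsequence. Define $t_0$ by $\Theta(t_0)=1/2$. Pass to a further subsequence on which $aK$, $\Delta S$ and $S/t_0$ converge in $[0,\infty]$. We claim that

$$S=O(t_0),\qquad\text{and}\qquad ke^{-4\gamma_kS}\ge c\ \text{ for some index }k. \tag{24}$$

Suppose first that $\Delta S\to\infty$. Then (19) forces $aK\to0$, so $S=o(t_*)$ and $aS\to0$. By (5), $\Theta(2S)\to0$, so $S=O(t_0)$. The index attaining $t_*$ satisfies (24).

Suppose next that $\Delta S$ is bounded, and take $k=1$. If $S/t_0\to\infty$, then $\Delta t_0\to0$, and (5) gives $at_0=O(1/(K\Delta))$. So $t_0$ is admissible at level $1/2$, and Lemma 2.5 contradicts (i). This proves (24).

By (6) and (24), for $s\le2S$ we have $\Theta(s)\le C$, and $\mathsf E\|B_sf\|^2\le C\|f\|^2$ for every fixed $f$. For the Gaussian initial condition, (6) also gives $r\le h+a\,h*r$ and $r(s+t_0)\le2r(s)$. Hence $a\int_0^{t_0}r\le1$ and $a\int_0^{2S}r\le C$. Since $r_0'\le a\nu r$, it follows that $r_0\le C$ on $[0,2S]$.

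Let $F$ be the projection onto orthonormal eigenvectors of $L$ for $\gamma_1,\dots,\gamma_k$. For $s\le2S$, (4) and (24) give

$$\mathsf E\operatorname{trace}(FB_s)\ge ke^{-2\gamma_kS}\ge c\sqrt k,$$

$$\operatorname{Var}\operatorname{trace}(FB_s)\le a\int_0^sh(s-t)\,\mathsf E\|B_tF\|_{\rm HS}^2\,dt\le Ck .$$

By the Paley–Zygmund inequality, $\|FB_s\|_{\rm HS}\ge|\operatorname{trace}(FB_s)|/\sqrt k\ge c$ with probability at least $c$. Given $B_s$, the Gaussian quadratic form $\|Fx_s\|^2$ exceeds half its mean $\|FB_s\|_{\rm HS}^2$ with probability at least $1/12$.

Since $F\Pi=0$ and $r_0\le C$, we conclude that $\mathcal O(x_s)\le1-c$ with probability at least $c$, uniformly for $s\le2S$. This contradicts (i). ∎

## 5 Examples

### 5.1 Lattice networks

Consider simple random walk on the torus of side $m$ and fixed dimension $d\ge2$, so that $N=m^d$. Fourier diagonalization gives $\nu=2d$, $\Delta=1-\lambda\asymp m^{-2}$ and $\gamma_j\asymp j^{2/d}m^{-2}$. Assumptions (A1)–(A4) all hold, and $t_*\asymp m^2$.

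For $d\ge3$, the ratio $K/N$ tends to the Green's function of $\mathbb Z^d$ at the origin. This equals $1/p_d$, where $p_d$ is the probability that the walk never returns. The results specialize as follows:

| Dimension | Critical gain $2/K$ | Sample size $Kt_*$ | Earlier scale $N/\Delta^2$ |
|---|---|---|---|
| $d=2$ | $\asymp1/(N\log N)$ | $m^4\log m$ | $m^6$ |
| $d\ge3$ | $\sim2p_d/N$ | $m^{d+2}$ | $m^{d+4}$ |

For instance, take $d=3$ and $a=1/N$. Apart from centering and scaling, each step adds the value at one end of the sampled edge to the value at the other. The squared cosine tends to $1-1/(2p_3)\approx0.24$. The eigenvectors are trigonometric polynomials of degree one, so the fraction of nodes with $|\hat v|<\varepsilon$ is small when $\varepsilon$ is small and $m$ is large. By Theorem 3.1, the fraction of incorrect signs tends to zero.

### 5.2 Two communities

Suppose that $\pi$ is uniform, that $\lambda$ is simple and bounded below by a positive constant, and that the modulus of its unit eigenvector is bounded above and below. Suppose also that $\max_{j\ge3}|\lambda_j|\to0$. No symmetry is assumed.

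Then $\gamma_j=\lambda+o(1)$ uniformly in $j$, which gives (A1)–(A3) and $K\sim N/\lambda$. For $a=\alpha/N$ with $\alpha>0$ fixed, the squared cosine is asymptotic to

$$\max\big(1-\alpha/(2\lambda),\,0\big).$$

Assumption (A4) holds precisely when $\lambda\to1$. In that case any gain with $\alpha<2$ recovers the spectral cut on all but a vanishing fraction of the nodes.

### 5.3 The cycle

On a cycle, $K\asymp N^2$ and $\Delta\asymp N^{-2}$. Assumption (A2) fails, so no sharp transition is asserted. Theorem 4.1 still applies, and shows that $n\gg N^4$ samples suffice. The scale $N/\Delta^2$ is $N^5$.

## 6 Conclusions

Under (A1)–(A3), Oja's algorithm with split sampling has the critical gain $2/K$, and its squared cosine decreases linearly to zero at that point. With (A4), the spectral cut is recovered throughout the subcritical range. On vertex-transitive graphs satisfying (A1) and (A2), the sample size for consistency is $Kt_*$.

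The converse statements concern the recursion (3) with a constant gain $a=O(\pi_{\min})$. They are not lower bounds for averaged iterates, for varying gains, or for other estimators. Sampling along a single trajectory is not covered, and neither are non-reversible chains.

It is also open whether the signs remain correct for some $\theta>1$. For polymers on $\mathbb Z^d$ with $d\ge3$, weak disorder persists beyond the second-moment threshold [7]. This suggests a second critical gain, at which the clustering itself breaks down.
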